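# Limits of the Fisher Information Formula for α-Loss Complexity

Claude

*Autonomous unpublished manuscript*

***Abstract*—Rissanen's formula for the complexity of the α-loss $|y-\hat y|^\alpha$ concerns linear predictors with a fixed number of parameters, and it involves the loss only through the Fisher information. We determine how far this description extends when the normalizing integral is taken over all data. Let $k$ be the number of parameters and $h$ the largest leverage of the design. For each $\alpha\ge1$, if $h\ln 2k\to0$, the Gaussian model with the same Fisher information gives the complexity to within a factor $1+o(1)$ and a term $o(1)$, uniformly over all bounded parameter sets. For $1\le\alpha<2$, an example shows that this can fail as soon as $k\to\infty$ with $h\ln k$ bounded away from zero. For $1\le\alpha\le2$, we prove a lower bound for all designs, in which the Fisher information is divided by a factor of order $(1+h\ln 2k)^{2/\alpha-1}$, and show that this order is optimal. For the same α, we also determine the complexity of every bounded class of predictors, linear or not, to within absolute multiplicative and additive constants.**

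***Index Terms*—α-loss functions, comparison of experiments, complexity, leverage, lower bounds, Wills functional.**

## I. Introduction

In [15], Rissanen defined the *loss complexity* of data as the minimized loss plus a term $\lambda^{-1}\ln C$, where $C$ normalizes the maximized likelihood of the model induced by the loss. He showed that this term is a lower bound for the worst case mean excess loss of every predictor. For the α-loss, $1\le\alpha\le2$, and the predictors $\theta'\boldsymbol x_t$, $\theta\in\Omega\subset R^k$, he obtained from [14] the formula

$$\ln C=\frac k2\ln\frac{nI\lambda^{2/\alpha}}{2\pi}+\ln\big(|\Sigma|^{1/2}|\Omega|\big)+o(1),\tag{1}$$

where $\Sigma=\lim n^{-1}\sum_t\boldsymbol x_t\boldsymbol x_t'>0$ and

$$I=\alpha^2\,\Gamma(2-1/\alpha)/\Gamma(1/\alpha).\tag{2}$$

(We quote the form given by [15, eqs. (55), (81)–(83)]; the display (45) there has a different constant term.)

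The formula says that an α-loss has the same complexity as a quadratic loss with the same Fisher information. It was derived for fixed $k$, $\Omega$, and λ. In model selection all three may vary with $n$, and we ask how far the conclusion then survives.

The closest earlier work is by Mourtada [12], who treated the quadratic loss for arbitrary classes. For convex classes he identified $C$ with the Wills functional, the sum of the intrinsic volumes [6]. For general classes he determined $\ln C$ to within constant factors by covering numbers and local Gaussian widths. For other losses, Grünwald and Mehta [5] gave upper bounds in terms of Rademacher complexity, and Lau and Choi [8] studied expansions of type (1) for nonsmooth models of fixed dimension. High-dimensional central limit theorems such as [3] cover maxima of many linear forms, but they restrict the number of the forms. We know of no earlier Gaussian approximation of $\ln C$ for $\alpha\ne2$ that is uniform over all parameter sets.

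We show that the answer is governed by $h\ln 2k$, where $h$ is the largest leverage. The Gaussian approximation is uniformly valid when this product tends to zero (Theorem 1). For designs with equal leverages the condition reads $k\ln 2k=o(n)$. Without it, a weaker lower bound holds (Theorem 2). An example shows that neither the condition nor the order of the weaker bound can be improved (Theorem 3). Finally, Theorem 4 extends Mourtada's characterization to $1\le\alpha\le2$, and so describes the complexity also where the Gaussian approximation fails.

Theorems 1 and 2 are proved by combining Lehmann's comparison of location experiments [10] with Lindeberg's device of replacing one observation at a time. The replacements need an auxiliary Gaussian observation, which we then remove in infinitely many steps with a summable error.

## II. Normalizing Coefficients and Scores

For a positive, even, log-concave density $f$ and a nonempty bounded set $A\subset R^n$, put

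$$R_f(A)=\ln\int\sup_{a\in A}\prod_{t=1}^nf(y_t-a_t)\,dy^n.\tag{3}$$

This is the logarithm of Shtarkov's integral [16]. It is invariant under translations of $A$, and it is the supremum of its values on the finite subsets of $A$. We write $G(A)$ for (3) when $f$ is standard normal, and $R_\alpha(A)$ when $f$ is

$$p(y)=Z^{-1}e^{-|y|^\alpha},\qquad Z=2\Gamma(1+1/\alpha)\le2.$$

If $X$ is the design matrix with rows $\boldsymbol x_t'$, a change of scale gives

$$\ln C=R_\alpha(\lambda^{1/\alpha}X\Omega).\tag{4}$$

For nonlinear predictors, $X\Omega$ is replaced by the set of their vectors of fitted values.

In [15] the integral is restricted to the data whose estimate falls in the interior of Ω. *All our results concern the unrestricted integral.* It is at least as large, it is meaningful for classes without interior, and it too satisfies (1), as we shall see. The argument of [15, Theorem 1] applies to it unchanged. Let $\hat p$ be the normalized maximum-likelihood density, $L$ the accumulated loss of any sequential predictor, and $L^*$ the minimized loss. Since $(Z\lambda^{-1/\alpha})^{-n}e^{-\lambda L}$ is a density, its Kullback–Leibler distance from $\hat p$ is nonnegative, or

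$$E_{\hat p}(L-L^*)\ge\lambda^{-1}\ln C.\tag{5}$$

Hence, each lower bound for $R_\alpha$ below is also a prediction bound.

Let $H\subseteq R^n$ be a subspace of dimension $k\ge1$, such as the column space of $X$, and let $\Pi$ be the orthogonal projection on it. The *leverages* are $h_t=\Pi_{tt}$, and $h=\max_th_t$. The choice $H=R^n$, with $k=n$ and $h=1$, puts no restriction on $A\subset H$. From $\sum_th_t=k$ and $e^{-u}\le1/u$ we get

$$\sum_{t:\,h_t>0}e^{-x/h_t}\le\frac{2k}{x}\,e^{-x/(2h)},\qquad x>0.\tag{6}$$

The *score* of $f$ is the variable $U_f=-(\ln f)'(\xi)$, where ξ has density $f$. For $p$ it is $U=\alpha|\xi|^{\alpha-1}\operatorname{sgn}\xi$, and $EU^2=I$. With independent copies $U_1,\dots,U_n$ of the score, define the *width*

$$w(A)=E\sup_{a\in A}\sum_tU_ta_t .$$

Also put $K(u)=\ln Ee^{uU}$. The following facts are proved in Appendix B.

*Lemma 1:* For $\alpha\ge1$,

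$$R_\alpha(A)\le w(A),\tag{7}$$

and likewise $G(A)$ is at most the Gaussian width of $A$. For $s\ge1$,

$$G(A)\le G(sA)\le s^2G(A).\tag{8}$$

For $1\le\alpha\le2$ we have $1\le I\le4$ and

$$K(u)\le Iu^2/2,\qquad K(u)\le8|u|^\alpha+1.\tag{9}$$

The first inequality in (9) is strict if $\alpha<2$ and $u\ne0$.

We write $V\le_{cx}W$ if $E\phi(V)\le E\phi(W)$ for all convex φ. For symmetric variables and $B\ge1$ there is the standard criterion [9, Lemma 4.6]

$$P(|V|>x)\le B\,P(|W|\ge x)\ \text{ for all }x>0\quad\Longrightarrow\quad V\le_{cx}BW.\tag{10}$$

Indeed, $E(|V|-x)_+\le BE(|W|-x)_+\le E(B|W|-x)_+$ for $x\ge0$.

From now on, $c$ and $C$ denote positive constants that may change from line to line, except in the expression $\ln C$. They are absolute unless stated otherwise. The letter ζ denotes a standard normal variable.

## III. Comparison of Experiments

An *experiment* is a family of densities. For two experiments $\mathcal E=\{q_\theta\}$ and $\mathcal F=\{r_\theta\}$ with the same index set, write $\mathcal E\preceq_\delta\mathcal F$ if

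$$\int\max_\theta\omega(\theta)q_\theta\le e^\delta\int\max_\theta\omega(\theta)r_\theta\tag{11}$$

for every finitely supported weight function $\omega\ge0$. The product $\mathcal E\times\mathcal F$ consists of independent observations from both. We use three properties of this relation.

1) The errors δ add along a chain of comparisons.

2) Replacing the data by a statistic cannot increase the integral in (11), because it equals the maximum of $\sum_\theta\omega(\theta)\int_{D_\theta}q_\theta$ over partitions $\{D_\theta\}$. A sufficient statistic leaves the integral unchanged.

3) The relation is preserved if we substitute $\theta=\theta(a)$ and multiply both sides by the same experiment $\{s_a\}$. To see this, fix the added observation $x$, apply (11) to the weights $\max\{\omega(a)s_a(x):\theta(a)=\theta\}$, and integrate over $x$.

For real θ, let $\mathcal L_g$ be the observation of θ in additive noise of density $g$. Let $\mathcal G_J$ be the case of normal noise with variance $1/J$. By sufficiency, $\mathcal G_J\times\mathcal G_{J'}$ is equivalent to $\mathcal G_{J+J'}$.

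Let $g$ be an even density that is positive and continuous on an interval and zero outside it, and let $F$ be its distribution function. For such $g$, a symmetric integrable variable $W$, and $0<u<1$, define

$$\pi_g(u)=g(F^{-1}(u)),\qquad L_W(u)=\inf_x\{E(W-x)_++xu\}.\tag{12}$$

The function $L_W$ is concave, symmetric about $1/2$, and monotone in the convex order of $W$. Every event $D$ with $0<P(D)<1$ satisfies $|E[W;D]|\le L_W(P(D))$.

If $g$ is positive and log-concave on the whole line, then $L_{U_g}=\pi_g$. In fact, if $P(\xi>s)=u$, then $E[U_g;\xi>s]=g(s)$, and this value is attained in (12) when $x$ is a subgradient of $-\ln g$ at $s$.

The next lemma is a form of Lehmann's quantile argument [10].

*Lemma 2:* Let $\mathcal E$ consist of finitely many independent observations $b_i\theta+\xi_i$, where the $\xi_i$ have positive, even, log-concave densities and scores $V_i$. Put $W=\sum_ib_iV_i$. If $L_W\le\pi_g$, then $\mathcal E\preceq_0\mathcal L_g$.

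*Proof:* Let $Q_\theta$ be the distributions in $\mathcal E$. For any set $D$, the derivative of $Q_\theta(D)$ is the integral of $W$ over an event of probability $Q_\theta(D)$. Its absolute value is thus at most $\pi_g(Q_\theta(D))$, so that

$$\theta+F^{-1}(Q_\theta(D))$$

is nondecreasing in θ. This remains true, with infinite values allowed, if $Q_\theta(D)$ is identically 0 or 1.

Let $\theta_1<\dots<\theta_m$ be the support of ω, and let $D_1,\dots,D_m$ be an optimal partition for $\mathcal E$. Put $S_0=\emptyset$ and $S_j=D_1\cup\dots\cup D_j$. Consider the intervals

$$\big(\theta_j+F^{-1}(Q_{\theta_j}(S_{j-1})),\ \ \theta_j+F^{-1}(Q_{\theta_j}(S_j))\big).$$

By the monotonicity, applied to $S_j$, the $j$th interval ends no later than the next begins. Its probability under $g(\cdot-\theta_j)$ is $Q_{\theta_j}(D_j)$. Property 2) gives the claim. □

In particular, by applying the lemma to one coordinate at a time,

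$$U_f\le_{cx}bU_g\quad\Longrightarrow\quad R_f(A)\le R_g(bA).\tag{13}$$

*Lemma 3:* Suppose that $\mathcal E$ has a statistic $T$ such that $T-\theta$ has an even density $g$ not depending on θ. Suppose that $\ln g$ is smooth with $(\ln g)''\le-J$ on $[-s_0,s_0]$, and that $P(|T-\theta|>s_0)\le\kappa\le1/2$. Then $\mathcal G_J\preceq_{2\kappa}\mathcal E$.

*Proof:* Let $g_0$ be $g$ conditioned on $[-s_0,s_0]$, and let ν be the normal density of variance $1/J$. We claim that $\pi_{g_0}\ge\pi_\nu$, which is the one-dimensional case of the inequality in [1].

Differentiation gives $\pi_{g_0}\pi_{g_0}''\le-J=\pi_\nu\pi_\nu''$. The difference $\pi_{g_0}-\pi_\nu$ is positive near 0 and 1. At a negative minimum we would have $\pi_{g_0}''\le-J/\pi_{g_0}<-J/\pi_\nu=\pi_\nu''$, which is impossible.

Lemma 2 now gives $\mathcal G_J\preceq_0\mathcal L_{g_0}$. Since $g_0\le e^{2\kappa}g$, we also have $\mathcal L_{g_0}\preceq_{2\kappa}\mathcal L_g\preceq_0\mathcal E$. □

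We turn to experiments indexed by $a\in H$. For a scalar experiment $\mathcal E$, let $\mathcal E^n(b)$ consist of $n$ independent copies, the $t$th taken at $\theta=ba_t$. Let $\mathcal N(\eta)$ be the observation of $\sqrt\eta\,a$ in standard normal noise.

Suppose that $\mathcal G_J\times\mathcal E\preceq_{\delta(J)}\mathcal G_J\times\mathcal F$ for all $J\ge\eta/(b^2h)$. Then

$$\mathcal N(\eta)\times\mathcal E^n(b)\preceq_\Delta\mathcal N(\eta)\times\mathcal F^n(b),\qquad\Delta=\sum_{t:\,h_t>0}\delta\Big(\frac{\eta}{b^2h_t}\Big).\tag{14}$$

To prove this, let $e_t$ be the $t$th coordinate vector. The unit vector $\Pi e_t/\sqrt{h_t}$ has inner product $a_t/\sqrt{h_t}$ with each $a\in H$. The component of $\mathcal N(\eta)$ along this vector is therefore $\mathcal G_J$ at $\theta=ba_t$, with $J=\eta/(b^2h_t)$, and it is independent of the orthogonal components. By Property 3) we may replace the $t$th copy of $\mathcal E$ by $\mathcal F$ at the cost $\delta(J)$. The observation $\mathcal N(\eta)$ is left intact and can be used again for the next $t$. If $h_t=0$, then $a_t=0$ and the replacement costs nothing.

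The following lemma removes the auxiliary observation from the lower bounds.

*Lemma 4:* Let $f$ be positive, even, and log-concave, let $\iota,\mu>0$, and let $0<\epsilon\le1$. Suppose that

$$\mathcal G_{J+\iota}\preceq_{4e^{-\mu J}}\mathcal G_J\times\mathcal L_f\qquad\text{for all }J\ge\epsilon^2\iota/(6h).\tag{15}$$

Then, with $x=\mu\epsilon^2\iota/6$, every bounded $A\subset H$ satisfies

$$G(\sqrt\iota A)\le R_f((1+4\epsilon)A)+\frac{8k}{x\,(e^{x/(2h)}-1)}.\tag{16}$$

*Proof:* We may take $A$ finite. Put $\eta_j=\epsilon^2\iota/j^2$ for $j\ge1$ and $\eta_0=\iota+\eta_1$. Define $b_j>0$ by $\iota b_j^2=\eta_j-\eta_{j+1}$. Then $b_0=1$, while for $j\ge1$ we have $b_j^2\le2\epsilon^2j^{-3}$ and $\eta_{j+1}/b_j^2=\iota j^2/(2j+1)$. Hence,

$$\sum_{j\ge0}b_j\le1+4\epsilon,\qquad\frac{\eta_{j+1}}{b_j^2}\ge\frac{(j+1)\epsilon^2\iota}{6}\quad(j\ge0).$$

The experiment $\mathcal N(\eta_j)$ is equivalent to $\mathcal N(\eta_{j+1})\times\mathcal G_\iota^n(b_j)$. By (14), (15), and (6),

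$$\mathcal N(\eta_j)\preceq_{\Delta_j}\mathcal N(\eta_{j+1})\times\mathcal L_f^n(b_j),\qquad\Delta_j=\frac{8k}{x}e^{-(j+1)x/(2h)}.$$

The sum Δ of all the $\Delta_j$ is the last term in (16).

Apply these comparisons for $j=0,\dots,m-1$. For independent copies $V_j$ of $U_f$, Jensen's inequality gives $\sum_{j<m}b_jV_j\le_{cx}(1+4\epsilon)U_f$. Lemma 2 therefore merges the $m$ observations of each coordinate into one, and

$$\mathcal N(\eta_0)\preceq_\Delta\mathcal N(\eta_m)\times\mathcal L_f^n(1+4\epsilon).$$

Take ω to be the indicator of $A$, and bound the maximum of a product by the product of the maxima. The result is

$$G(\sqrt{\eta_0}A)\le G(\sqrt{\eta_m}A)+R_f((1+4\epsilon)A)+\Delta .$$

The first term on the right vanishes as $m\to\infty$, and $\eta_0\ge\iota$. □

## IV. Linear Predictors

We begin with the range in which the Fisher information determines the complexity.

*Theorem 1:* For each $\alpha\ge1$ and $0<\epsilon<1$ there are $c,h_0>0$, depending only on α and ε, with the following property. For all $n$ and $k$, every subspace $H$ with $h\le h_0$, and every bounded $A\subset H$,

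$$G\big((1-\epsilon)\sqrt IA\big)-ke^{-c/h}\le R_\alpha(A)\le G\big((1+\epsilon)\sqrt IA\big)+ke^{-c/h}.\tag{17}$$

*Proof:* We show in Appendix A that there are $\mu,J_0>0$, depending on α and ε, such that for $J\ge J_0$ and $\delta=e^{-\mu J}$

$$\mathcal G_{J+(1-\epsilon)I}\ \preceq_\delta\ \mathcal G_J\times\mathcal L_p\ \preceq_\delta\ \mathcal G_{J+(1+\epsilon)I}.\tag{18}$$

For small $h$, the second comparison and (14) give

$$\mathcal L_p^n(1)\preceq_0\mathcal N(\epsilon I)\times\mathcal L_p^n(1)\preceq_\Delta\mathcal N((1+2\epsilon)I),$$

where $\Delta\le ke^{-c/h}$ by (6). This implies the upper bound.

For small $h$, the first comparison in (18) verifies (15) with $\iota=(1-\epsilon)I$. Lemma 4, applied to $A/(1+4\epsilon)$, gives the lower bound with the factor $\sqrt{1-\epsilon}/(1+4\epsilon)\ge1-5\epsilon$. It remains to replace ε by $\epsilon/5$. □

With (8) we get the following consequence.

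*Corollary 1:* Fix $\alpha\ge1$. If $h\ln2k\to0$, then, uniformly over the bounded sets $A\subset H$,

$$R_\alpha(A)=(1+o(1))\,G(\sqrt IA)+o(1).\tag{19}$$

*Remarks:* For compact convex $B$ we have $e^{G(B)}=\sum_j(2\pi)^{-j/2}V_j(B)$, where $V_j$ is the $j$th intrinsic volume [12, Theorem 2.1]. For compact convex Ω and $X$ of rank $k$, (19) thus becomes

$$\ln C=(1+o(1))\ln\sum_{j=0}^k\Big(\frac{I\lambda^{2/\alpha}}{2\pi}\Big)^{j/2}V_j\big((X'X)^{1/2}\Omega\big)+o(1).\tag{20}$$

Formula (1) retains only the term $j=k$.

Theorem 1 also yields (1) itself for every $\alpha\ge1$. Fix $k$, λ, and a compact Ω of positive volume, and let $X'X/n\to\Sigma>0$. Then $|\boldsymbol x_n|^2=o(n)$, and hence $h\to0$. By dominated convergence, the two Gaussian terms in (17) equal the right-hand side of (1) plus $k\ln(1\pm\epsilon)$, and ε is arbitrary.

The next lower bound requires no condition on the design.

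*Theorem 2:* There are absolute constants $c,C$ such that for $1\le\alpha\le2$, every subspace $H$, every bounded $A\subset H$, and every $M\ge1$,

$$G\big(cM^{1-2/\alpha}A\big)-ke^{-M^2/h}\le R_\alpha(A)\le G(CA).\tag{21}$$

In particular,

$$R_\alpha(A)\ge G(cA/\Lambda)-1,\qquad\Lambda=(1+h\ln2k)^{1/\alpha-1/2}.\tag{22}$$

*Proof:* By (9), $P(|U|>x)\le2e^{-x^2/8}\le CP(3|\zeta|\ge x)$. The upper bound follows from (10) and (13).

For the lower bound, let $f$ be Huber's density [7], for which $-(\ln f)'(y)$ equals $y$ clipped to $[-M-1,M+1]$. We show in Appendix A that, with $\beta=10^{-4}$,

$$\mathcal G_{J+\beta}\preceq_{4\exp(-100M^2J/\beta)}\mathcal G_J\times\mathcal L_f\qquad\text{for all }J\ge\beta/6.\tag{23}$$

Lemma 4 applies with $\epsilon=1$, $\iota=\beta$, and $x=100M^2/6$. It gives

$$G(\sqrt\beta A)\le R_f(5A)+ke^{-M^2/h}.$$

It remains to compare the scores. The function $\ln(f(0)/f(y))$ is convex and vanishes at zero, so it is superadditive for $y\ge0$. Therefore $P(|U_f|>x)\le e^{-x^2/2}$ for $x<M+1$, and the probability is zero for larger $x$.

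For ξ with density $p$, we have $P(|\xi|>s)\ge e^{-(s+1)^\alpha}\ge e^{-2s^\alpha-2}$. Let $0<x<2M$ and $s^\alpha=x^2/4$. On the event $|\xi|>s$,

$$|U|\ge(x/2)^{2-2/\alpha}\ge\tfrac12xM^{1-2/\alpha}.$$

Hence, $P(|U_f|>x)\le e^2P(2M^{2/\alpha-1}|U|\ge x)$ for all $x>0$. By (10) and (13), $R_f(5A)\le R_\alpha(75M^{2/\alpha-1}A)$. Rescaling $A$ proves (21), and the choice $M^2=1+h\ln2k$ gives (22). □

We show next that a single example sets the limit for both theorems.

*Example:* Divide $n=km$ observations into $k$ groups of size $m$. Let the $j$th column $v_j$ of $X$ equal $m^{-1/2}$ on the $j$th group and zero elsewhere. Then $X'X$ is the identity, and all the leverages equal $h=1/m$. Put $\ell=\ln2k$ and

$$A_\tau=\tau\sqrt{2\ell/I}\ \operatorname{conv}\{\pm v_1,\dots,\pm v_k\}.$$

With $\lambda=1$ this is the linear model whose parameter set is an $\ell_1$-ball. That set is compact and convex, and it has a nonempty interior.

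*Theorem 3:* In the example, let $1\le\alpha<2$.

a) If $k\to\infty$ and $\liminf h\ell>0$, there is a fixed $\tau>0$ for which

$$G(\sqrt IA_\tau)\to\infty,\qquad\limsup\frac{R_\alpha(A_\tau)}{G(\sqrt IA_\tau)}<1.$$

b) There are absolute constants $\tau_0,c,C_0$ such that $A=A_{\tau_0}$ satisfies $G(\sqrt IA)\ge c\Lambda R_\alpha(A)$ for all $k$ and $m$. Moreover, whenever $\Lambda\ge C_0$,

$$R_\alpha(A)<G(C_0A/\Lambda)-1.$$

*Proof:* Write the Gaussian integral as the mean of the maximized likelihood ratio against $a=0$. Jensen's inequality, applied with the vertices of $A_\tau$, gives

$$G(\sqrt IA_\tau)\ge\tau\sqrt{2\ell}\,E\max_{j\le k}|\zeta_j|-\tau^2\ell.\tag{24}$$

The mean of the maximum is at least $c\sqrt\ell$ for all $k$, and it is $(1+o(1))\sqrt{2\ell}$ as $k\to\infty$.

For an upper bound we use (7), and bound the exponential of a maximum by the sum of the $2k$ exponentials. For every $u>0$ this gives

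$$R_\alpha(A_\tau)\le\tau\sqrt{2\ell/I}\;\frac{\ell+mK(u)}{u\sqrt m}.\tag{25}$$

At $u=\sqrt{2h\ell/I}$ the bound is

$$R_\alpha(A_\tau)\le\tau\ell\Big(1+\frac{2K(u)}{Iu^2}\Big).\tag{26}$$

In case a), this $u$ is eventually bounded away from zero. By Lemma 1, the continuous function $2K(u)/(Iu^2)$ is less than 1 for $u>0$ and tends to zero at infinity. Hence, $R_\alpha(A_\tau)\le(2-\kappa)\tau\ell$ for some $\kappa\in(0,1)$ not depending on τ. The bound (24) is $(2-\tau-o(1))\tau\ell$, so any $\tau<\kappa$ proves a).

For b), use (26) when $h\ell\le1$. When $h\ell>1$, put $u=(h\ell)^{1/\alpha}$ in (25), so that $mK(u)\le9\ell$ by (9). In both cases

$$R_\alpha(A_\tau)\le C\tau\ell/\Lambda .$$

By (24) there is an absolute $\tau_0$ with $G(\sqrt IA_\tau)\ge c\tau\ell$ for $\tau\le\tau_0$. This proves the first claim.

If $\Lambda\ge C_0$, we may take $\tau=C_0\tau_0/(\Lambda\sqrt I)\le\tau_0$, which gives $G(C_0A/\Lambda)\ge cC_0\tau_0\ell/(2\Lambda)$. Since $\ell/\Lambda\ge\ell/\sqrt{1+\ell}\ge1/2$, a large enough $C_0$ proves the second claim. □

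*Remarks:* The failure in a) cannot be repaired by another formula in the same variables. Take a second design of the same type whose group size $m'\ge m$ satisfies $\ell/m'\to0$, and pad the first with zero rows to the same $n$. Both designs have leverages at most $h$, and they have the same $n$, $k$, $X'X$, λ, and Ω. Corollary 1 applies to the second, so their complexities differ in the leading term.

The exponential order of the remainder in (17) is also the best possible for $\alpha<2$ and small ε. Take $k=\lceil e^m\rceil$. By a) and (8), $G((1-\epsilon)\sqrt IA_\tau)-R_\alpha(A_\tau)\to\infty$, while $ke^{-1/h}$ stays bounded.

## V. Arbitrary Classes of Predictors

Theorem 3 shows that a description valid for all classes must use more of the score than its variance. The width does this. Define

$$W(A)=\inf\Big\{\ln N+\max_{j\le N}w(A_j)\Big\},$$

where the infimum is over the finite covers $A=A_1\cup\dots\cup A_N$. This corresponds to a two-part code, which first names a piece and then encodes the data with the help of that piece. We prove that no code does better by more than a constant factor, apart from an additive constant. The plan of a global cover and local widths is taken from the Gaussian case [12, Theorem 4.2].

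*Theorem 4:* There is an absolute constant $c$ such that for $1\le\alpha\le2$, all $n$, and every bounded $A\subset R^n$,

$$cW(A)-1\le R_\alpha(A)\le W(A).\tag{27}$$

*Proof:* The integral in (3) is subadditive under unions, so the upper bound follows from (7). For the lower bound write $R=R_\alpha(A)$, and put $\rho(s)=\min(s^2,|s|^\alpha)$ and $\rho(a)=\sum_t\rho(a_t)$.

We first construct the cover. Splitting the line at $s/2$ and applying the Cauchy–Schwarz inequality to each half gives

$$\int\sqrt{p(y)p(y-s)}\,dy\le\sqrt{1-P(|\xi|\le|s|/2)^2}\le e^{-c\rho(s)}.$$

The last step uses $P(|\xi|\le x)\ge\min(x,1)/e$ and $P(|\xi|>x)\le2e^{-x^\alpha/2}$.

A maximum of nonnegative numbers is at least their sum minus the sum of their pairwise geometric means. Hence, if $A$ contains $N$ points whose differences all have $\rho>r$, then $e^R\ge N-N^2e^{-cr}$. This is impossible for $N=\lfloor e^R\rfloor+2$ and $r=(2R+\ln9)/c$. A maximal separated subset thus gives a cover of $A$ by at most $3e^R$ pieces, each lying in a translate of $\{a:\rho(a)\le r\}$.

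Let $B$ be one of these pieces, translated so that $\rho\le r$ on it. By Jensen's inequality,

$$R\ge R_\alpha(B)\ge E\sup_{a\in B}\sum_t\big(|\xi_t|^\alpha-|\xi_t-a_t|^\alpha\big).\tag{28}$$

Put $\psi(y)=\alpha|y|^{\alpha-1}\operatorname{sgn}y$. We have $|\psi(y)-\psi(y')|\le4|y-y'|^{\alpha-1}$, and $\psi'(y)\le4$ for $|y|\ge1/2$. Therefore,

$$|y|^\alpha-|y-s|^\alpha\ge s\psi(y)-8\rho(s)\qquad\text{for }|y|>1.\tag{29}$$

Near the origin we average instead. The function

$$s\mapsto E\big[\,|\xi-s|^\alpha-|\xi|^\alpha\ \big|\ |\xi|\le1\big]$$

is even and vanishes at zero. Its second derivative is at most $C(\psi(1-s)-\psi(-1-s))\le C$, and the function is at most $C|s|^\alpha$ for $|s|\ge1$. It is thus at most $C\rho(s)$.

Now condition in (28) on the variables $\xi_t1\{|\xi_t|>1\}$, and move the conditional mean inside the supremum. With (29) and $U_t'=U_t1\{|\xi_t|>1\}$ we get

$$R\ge E\sup_{a\in B}\sum_tU_t'a_t-Cr .$$

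We have $P(|U|>x)\le P(|U'|>x)/P(|\xi|>1)$, so $U\le_{cx}CU'$ by (10). Replacing one coordinate at a time gives $w(B)\le C(R+r)$. Altogether $W(A)\le C(R+1)$. □

For the absolute loss the theorem has a simple reading. The complexity of a class is, up to constants, the least sum of the quadratic complexity of an approximating class and the absolute error of the approximation.

*Corollary 2:* Let $B_1^n$ be the unit $\ell_1$-ball. For every bounded $A\subset R^n$, the quantity $1+R_1(A)$ is within absolute constant factors of

$$1+\inf\{G(B)+d:\ A\subset B+dB_1^n\}.$$

*Proof:* If $A\subset B+dB_1^n$, the triangle inequality, (21), and (8) give $R_1(A)\le R_1(B)+d\le CG(B)+d$.

Conversely, for $\alpha=1$ the scores are random signs. The theorem of Bednorz and Latała [2] states that every bounded set $T$ is then contained in $T'+Cw(T)B_1^n$ for some set $T'$ of Gaussian width at most $Cw(T)$. Apply this to each piece of a nearly optimal cover in Theorem 4, and let $B$ be the union of the sets $T'$. By Lemma 1 and subadditivity, $G(B)+d\le C(R_1(A)+1)$. □

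## Appendix A
## The Scalar Comparisons

Write the observations in $\mathcal G_J\times\mathcal L_f$ as $z=\theta+\zeta/\sqrt J$ and $y=\theta+\xi$.

*The first comparison in (18):* Here $f=p$. Choose a smooth odd function χ of compact support with $E(\chi(\xi)-U)^2<\epsilon I$. For $J>\|\chi'\|_\infty$, the equation

$$J(z-T)+\chi(y-T)=0$$

has a unique root $T$, and $P(T-\theta\le s)=P(\sqrt J\zeta\le Js-\chi(\xi-s))$. By differentiation, $T-\theta$ has the even density

$$g(s)=\sqrt{J/2\pi}\;e^{-Js^2/2}\,m(s,1/J),$$

where

$$m(s,x)=E\Big[(1+x\chi'(\xi-s))\exp\big(s\chi(\xi-s)-\tfrac x2\chi(\xi-s)^2\big)\Big].$$

The function $m$ is smooth, with $m(0,0)=1$ and $\partial_sm(0,0)=0$. Integration by parts gives $E\chi'(\xi)=E\chi(\xi)U$, and hence

$$\partial_s^2m(0,0)=E\chi^2-2E\chi'=E(\chi-U)^2-I<-(1-\epsilon)I.$$

By continuity there is an $s_0>0$ such that $(\ln g)''\le-J-(1-\epsilon)I$ on $[-s_0,s_0]$ for all large $J$. For large $J$ we also have

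$$P(|T-\theta|>s_0)\le2\exp\big(-(Js_0-\|\chi\|_\infty)^2/(2J)\big).$$

Lemma 3 gives the comparison.

*The second comparison in (18):* Put $J'=J+(1+\epsilon)I$. The score of $\mathcal G_J\times\mathcal L_p$ is $W=\sqrt J\zeta+U$. That of $\mathcal G_{J'}$ is distributed as $W'=\sqrt J\zeta+U^*$, where $U^*$ is an independent centered normal variable of variance $(1+\epsilon)I$.

Let γ be the density of $\sqrt J\zeta$. For $V=U$ or $V=U^*$, Taylor's formula and $EV=0$ give

$$E(\sqrt J\zeta+V-x)_+=E(\sqrt J\zeta-x)_++\gamma(x)\,E\Big[V^2\int_0^1(1-r)\,e^{rVx/J-r^2V^2/(2J)}dr\Big].$$

Both variables have exponential moments, so the last mean tends to $EV^2/2$ as $x/J\to0$ and $J\to\infty$. Hence, there is an $s_0>0$ such that for all large $J$

$$E(W-x)_+\le E(W'-x)_+\qquad\text{whenever }|x|\le J's_0.$$

Let ν be the normal density of variance $1/J'$, put $u_0=\int_{s_0}^\infty\nu$, and let $g$ be ν conditioned on $[-s_0,s_0]$. For $u_0\le u\le1-u_0$, the infimum defining $L_{W'}(u)=\pi_\nu(u)$ is attained at some $|x|\le J's_0$. Thus,

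$$L_W(u)\le\pi_\nu(u)\le\pi_g(u),$$

where the last inequality was shown in the proof of Lemma 3. For the remaining $u$, concavity and symmetry give $L_W(u)\le L_W(u_0)\le\nu(s_0)\le\pi_g(u)$.

By Lemma 2, $\mathcal G_J\times\mathcal L_p\preceq_0\mathcal L_g$. The comparison follows, since $g\le\nu/(1-2u_0)$ and $u_0\le e^{-Js_0^2/2}$.

*The comparison (23):* Now $f$ is Huber's density. We show first that every density proportional to

$$f(y)e^{uy-by^2},\qquad|u|\le M,\quad b\ge0,\tag{30}$$

has variance at most 6. Its mode $y_0$ satisfies $|y_0|\le M$. Its negative logarithm is convex, with second derivative at least 1 on $(y_0-1,y_0+1)$. At distance $d$ from $y_0$, the slope therefore has magnitude at least $\min(d,1)$.

With $d=|y-y_0|$, integration by parts gives $Ed^2\min(d,1)\le2Ed$. Hence, $Ed^2\le1+2\sqrt{Ed^2}$, and $Ed^2<6$. The case $b=0$ also shows that $Ee^{u\xi}\le e^{3u^2}$ for $|u|\le M$.

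Take $T=(Jz+\beta y)/(J+\beta)$ and $s_0=M/(7\beta)$. Then $(J+\beta)(T-\theta)=\sqrt J\zeta+\beta\xi$. The density $g$ of $T-\theta$ satisfies

$$(\ln g)''(s)=-(J+\beta)^2\Big(\frac1J-\frac{\beta^2\sigma^2(s)}{J^2}\Big),$$

where $\sigma^2(s)$ is the variance of (30) with $u=\beta(1+\beta/J)s$ and $b=\beta^2/(2J)$. Since $\beta/J\le6$, we have $|u|\le M$ for $|s|\le s_0$. On this interval,

$$(\ln g)''\le-(J+\beta)(1+\beta/J)(1-6\beta^2/J)\le-(J+\beta),$$

because $42\beta<1$. Chernoff's bound with the parameter $s_0$ gives

$$P(|T-\theta|>s_0)\le2e^{-(J+\beta)s_0^2+Js_0^2/2+3\beta^2s_0^2}\le2e^{-Js_0^2/2}\le2e^{-100M^2J/\beta}\le\tfrac12 .$$

Lemma 3 now yields (23).

## Appendix B
## Proof of Lemma 1

In the Gaussian case (7) is McMullen's inequality [11]; see also [12]. We may replace $A$ by its closed convex hull. The function $\min_{a\in A}\sum_t|y_t-sa_t|^\alpha$ is then jointly convex in $(y^n,s)$ for $s\ge0$. Marginals of log-concave functions are log-concave [13], so $R_\alpha(sA)$ is concave in $s$. It vanishes at $s=0$, where its right derivative is $w(A)$ by dominated convergence. This gives (7), and the same argument applies to $G$.

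For monotonicity results of type (8), see [12, Sec. 5.3]; we include a proof. The first inequality follows from (13). For the second, let $A$ be finite and put

$$\phi(z)=\max_{a\in A}\big(\sqrt\eta\,z'a-\eta|a|^2/2\big),\qquad\Psi(\eta)=G(\sqrt\eta A)=\ln\int e^\phi\,dP_0,$$

where $P_0$ is the standard normal measure. Let $dP_1=e^{\phi-\Psi}dP_0$. Differentiation gives

$$\eta\Psi'(\eta)-\Psi(\eta)=D(P_1\|P_0)-\tfrac12E_{P_1}z'\nabla\phi .$$

Since φ is convex, integration by parts gives $E_{P_1}z'\nabla\phi\ge E_{P_1}|\nabla\phi|^2$. The logarithmic Sobolev inequality [4] states that the last quantity is at least $2D(P_1\|P_0)$. Hence, $\Psi(\eta)/\eta$ is nonincreasing, which proves (8).

Let $1\le\alpha\le2$. Then $I\ge(E|U|)^2=(2/Z)^2\ge1$, and $I\le\alpha^2\le4$ by (2). By considering separately $|\xi|\ge4|u|$ and $|\xi|<4|u|$, we get $|uU|\le|\xi|^\alpha/2+8|u|^\alpha$. Together with $Ee^{|\xi|^\alpha/2}=2^{1/\alpha}\le2$, this gives the second inequality in (9).

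The first inequality in (9) is an equality for $\alpha=2$. For $\alpha=1$ and $u\ne0$ it follows, strictly, from $\cosh u<e^{u^2/2}$. For $1<\alpha<2$, put $b=1-1/\alpha$ and $x_j=(2j+1)b$. Since $|\xi|^\alpha$ has the gamma distribution of shape $1/\alpha$,

$$\frac{EU^{2j+2}}{(2j+1)EU^{2j}}=\alpha^2b\,\frac{\Gamma(x_j)}{\Gamma(x_j+1-2b)}.$$

The right-hand side equals $I$ at $j=0$. It decreases strictly in $j$, because Γ is strictly log-convex and $1-2b>0$. Thus, $EU^{2j}<(2j-1)!!\,I^j$ for $j\ge2$. Summing the exponential series gives $K(u)<Iu^2/2$ for $u\ne0$.
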